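\documentclass[10pt,reqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,dsfont,tcolorbox}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\norm}[1]{\|#1\|}

\title{A staircase law for subsampling in graph neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levie's graphon-signal analysis shows that a Lipschitz message passing neural network (MPNN) can be run on a random $k$-node subgraph instead of the full graph, with error $O(1/\sqrt{\log k})$. We determine how far the error of the pooled output can be reduced by any method that replaces the graph by a weighted surrogate without seeing the network. The answer depends on one parameter: the total negative mass $\gamma$ allowed in the node weights of the surrogate. At every fixed depth, the optimal error has exact order
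\[
q^{-\frac{\lfloor\gamma\rfloor+1}{2\lfloor\gamma\rfloor+4}},
\]
where $q$ bounds either the number of edges of the surrogate or the number of entries of the input that are read. The exponent thus takes the values $\frac14,\frac13,\frac38,\frac25,\ldots$ and jumps exactly at the integers. In particular, among reductions with nonnegative node weights, uniform node subsampling is optimal up to a constant, even against adaptive sampling and against coarsening or sparsification with unlimited preprocessing. The same exponents hold for scalar signals from depth two on.
\end{abstract}

\section{Introduction}

A message passing layer computes one message per edge, so large graphs are usually reduced before a network is applied to them \cite{GraphSAGE,FastGCN,ClusterGCN}. The reduction is typically chosen without reference to the weights of the network, since these change during training. Levie \cite[Theorem 4.3]{Levie} justified this practice for MPNNs with normalized sum aggregation, with no assumption on the graph. If $k$ nodes are sampled uniformly, then the output graph-signal changes by $O(1/\sqrt{\log k})$ in expected cut distance. The slowness of this rate is singled out in \cite{Levie} as a main limitation of the theory.

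The cut distance compares the two graphs as well as the two outputs. Its graph part cannot decay faster, because the weak regularity lemma is tight (see \cite{ConlonFox} and \cite[Remark 3.5]{Levie}). The output, however, can converge faster, and uniform sampling is only one of many possible reductions. One may sample adaptively, merge nodes into blocks, delete and reweight edges, or synthesize new nodes. We therefore ask for the smallest output error that \emph{any} reduction can achieve with a budget of $q$ edges. Informally, the answer is as follows.

\begin{tcolorbox}
(1) If the reduced graph has nonnegative node weights, then nothing beats uniform node subsampling by more than a constant factor. Accuracy $\epsilon$ costs $\Theta(\epsilon^{-4})$ edges.\newline
(2) Negative node weights do help, but only in whole units. With negative mass $\gamma$, accuracy $\epsilon$ costs $\Theta(\epsilon^{-2-2/(\lfloor\gamma\rfloor+1)})$ edges.
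\end{tcolorbox}

The nodes of a graphon-signal form a probability space, so statement (1) marks the limit of reductions that stay within graphon-signal theory. Directed edges and negative edge weights, as in the extension \cite{Note}, do not move this limit. Statement (2) describes exactly what is gained by giving up the positivity of the node measure.

Both statements hold in two cost models. In the first, the reduction may inspect the entire graph, and pays for the edges that it outputs. In the second, it may output a graph of any size, and pays for the entries that it reads. Our main contribution is the lower bound, which in both models comes from one lemma about signed measures. The lemma shows that a reduction that is too cheap must spend a full unit of negative mass in each of several disjoint ranges of accuracy.

\paragraph{The gap in past sampling theory.}
Most past work bounds the error of a particular sampler from above. Polynomial rates for random graph models with regularity assumptions appear in \cite{Keriven,Maskey,Cordonnier}. Levin and Chandrasekaran \cite{LevinChandra} obtain the rate $k^{-1/2}$ on arbitrary inputs for polynomial graph networks and for transformers, and note the resulting cost $\epsilon^{-4}$ for the latter. The same cost is familiar from nested Monte Carlo \cite{Rainforth}. The closest lower bound that we know is due to Sato, Yamada and Kashima \cite{Sato}, who show that one node feature requires $\Omega(\epsilon^{-2})$ neighbor queries. We know of no earlier polynomial improvement on $\epsilon^{-2}$ that applies to all reductions with nonnegative weights.

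Such a bound cannot be obtained by showing that the output of a given network is hard to estimate. Multilevel Monte Carlo \cite{Heinrich,Giles} estimates nested expectations of any fixed depth at cost close to $\epsilon^{-2}$ \cite{SyedWang,SunWangBlanchet}. The obstruction is that one surrogate must serve every network. Our upper bound is an adaptation of the multilevel method, in which the samples of one layer are shared by all nodes of the next, in the spirit of \cite{FastGCN,Szpruch}. The telescoping idea behind it is not ours. Positivity is also known to obstruct quadrature \cite{Novak} and unbiased estimation \cite{JacobThiery}, but we are not aware of an earlier sharp trade-off between negative mass and cost.

\section{Background}

We write $[n]=\{1,\ldots,n\}$, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$, and use $|\cdot|$ for the Euclidean norm. A \emph{graph-signal} $(G,\ff)$ consists of a symmetric matrix $(a_{xy})\in[0,1]^{n\times n}$ and vectors $f_1,\ldots,f_n\in\RR^d$ with $|f_x|\le1$. Unless stated otherwise, $n$ and the number of channels $d$ are arbitrary.

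\subsection{Message passing neural networks}

An MPNN $\Theta$ of depth $T$ is given by message functions $\Phi^t$ and update functions $\eta^t$, $t\in[T]$. Starting from $h^0(x)=f_x$, it computes
\begin{equation}\label{eq:mpnn}
z^t(x)=\frac1n\sum_{y\in[n]}a_{xy}\Phi^t\big(h^{t-1}(x),h^{t-1}(y)\big),
\qquad h^t(x)=\eta^t\big(h^{t-1}(x),z^t(x)\big).
\end{equation}
The last feature is scalar, and the output is $\Theta(G,\ff)=\frac1n\sum_xh^T(x)$. The \emph{width} is the largest dimension of $z^t(x)$ or $h^t(x)$ for $t\ge1$.

For $L\geq 1$, let $\cM_{T,L}$ be the class of MPNNs of depth $T$ and any width in which every $F\in\{\Phi^t,\eta^t\}$ satisfies
\begin{equation}\label{eq:lip}
|F(0,0)|\le L,\qquad |F(h,z)-F(h',z')|\le L\big(|h-h'|+|z-z'|\big).
\end{equation}
By induction, all features and messages in (\ref{eq:mpnn}) are bounded in terms of $T$ and $L$. The message functions of \cite{Levie} are sums of products of Lipschitz functions. After their factors are truncated outside the range of the features, which changes no output, they satisfy (\ref{eq:lip}) for some $L$. All networks in our lower bounds have the product form of \cite{Levie}.

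\subsection{Uniform node subsampling}

The sampler of \cite{Levie} draws nodes $x_1,\ldots,x_k$ independently and uniformly, and returns the graph-signal $(G_k,\ff_k)$ with weights $a_{x_ix_j}$ and signal $f_{x_i}$. The following bound follows from the classical coupling argument for mean field systems \cite{Sznitman}. We do not regard it as new, and include the proof in Appendix~\ref{app:upper} for completeness.

\begin{proposition}\label{prop:uniform}
For every graph-signal and every $\Theta\in\cM_{T,L}$,
\[
\EE\,|\Theta(G_k,\ff_k)-\Theta(G,\ff)|\le C/\sqrt k,
\]
where $C$ depends only on $T$ and $L$.
\end{proposition}

\section{Surrogates of graph-signals}

In this section we define the class of reductions against which uniform subsampling is compared.

\subsection{Surrogates and their negative mass}

\begin{definition}[Surrogate]
A \emph{surrogate} $S$ of depth $T$ consists of a finite set $V$, a signal $g:V\to\RR^d$, matrices $A^1,\ldots,A^T\in\RR^{V\times V}$, and node weights $w\in\RR^V$. An MPNN is applied to $S$ by starting from $h^0=g$, using $A^t_{xy}$ in place of $a_{xy}/n$ in (\ref{eq:mpnn}), and returning
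\[
\Theta(S)=\sum_{x\in V}w_xh^T(x).
\]
The \emph{size} of $S$ is the total number of nonzero entries of $A^1,\ldots,A^T$. Its \emph{negative mass} is $\sum_x(w_x)_-$.
\end{definition}

The size is the number of messages that the network has to compute. The matrices may be asymmetric, signed, and different in each layer, and the nodes need not come from the input. Reweighted subgraphs and the layered graphs produced by neighbor sampling are surrogates of negative mass zero. So is a stochastic block model with blocks $P_x$ and densities $W_{xy}$, by taking $w_x$ to be the measure of $P_x$ and $A^t_{xy}=W_{xy}w_y$.

Negative mass measures how far pooling is from averaging. If $\sum_xw_x=1$ and the negative mass is $\gamma$, then $\sum_x|w_x|=1+2\gamma$, and features in $[0,1]$ are pooled to a value in $[-\gamma,1+\gamma]$.

\subsection{Reduction schemes}

A \emph{scheme} is a randomized algorithm that maps each graph-signal $(G,\ff)$ to a surrogate $S$. It knows $n,d,T$ and $L$, but not the network, and its running time is unlimited. It accesses the input through queries, which may be adaptive. The query $(x,y)$ returns $a_{xy}$, $f_x$ and $f_y$. The \emph{error} of the scheme is
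\[
\sup_{(G,\ff)}\ \sup_{\Theta\in\cM_{T,L}}\ \EE\,|\Theta(S)-\Theta(G,\ff)|.
\]
As in \cite{Levie}, the network is fixed before the randomness of the scheme is drawn.

\begin{definition}[Optimal errors]
Consider the schemes whose output has expected negative mass at most $\gamma$ on every input. We denote by $\cE^{\rm size}_\gamma(q)$ the infimum of the error over those that always output a surrogate of size at most $q$. We denote by $\cE^{\rm read}_\gamma(q)$ the infimum over those that always make at most $q$ queries.
\end{definition}

\section{Optimal subsampling rates for MPNNs}

We now state the results. The proofs are in the appendices.

\subsection{The staircase theorem}

\begin{theorem}[Staircase law]\label{thm:main}
Let $T\in\NN$, $L\ge1$, $\gamma\ge0$ and $M=\lfloor\gamma\rfloor+1$. Let $\cE_\gamma$ be either $\cE^{\rm size}_\gamma$ or $\cE^{\rm read}_\gamma$. Then
\[
c\,\frac{(M-\gamma)^5}{M^6}\;q^{-\frac{M}{2M+2}}\ \le\ \cE_\gamma(q)\ \le\ CM\,q^{-\frac{M}{2M+2}},
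\]
where $c>0$ is universal and $C$ depends only on $T$ and $L$.

The lower bound holds for all $q\in\NN$, already for simple graphs with $O(\log (q+1))$ channels and networks of width one. The upper bound holds for $q\ge35T^2M^24^{M+1}$, and is attained by one nonadaptive scheme whose size, number of nodes and number of queries are all at most $q$.
\end{theorem}

Uniform subsampling with $k=\lfloor\sqrt{q/T}\rfloor$ has size at most $q$ and makes at most $q$ queries. Proposition~\ref{prop:uniform} and the case $M=1$ therefore give the following.

\begin{corollary}[Optimality of uniform subsampling]
Fix $T$, $L$ and $\gamma<1$. In both cost models the optimal error is $\Theta(q^{-1/4})$, and uniform node subsampling attains this order.
\end{corollary}

No bounded amount of negative mass gives the Monte Carlo exponent $1/2$. Since the constants in Theorem~\ref{thm:main} are polynomial in $M$, we can tell how much is needed.

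\begin{corollary}\label{cor:near}
Fix $T$ and $L$, and let $\gamma=\gamma(q)$. In both cost models, $\cE_{\gamma}(q)\le q^{-1/2}(\log q)^{O(1)}$ as $q\to\infty$ if and only if $\gamma=\Omega(\log q/\log\log q)$.
\end{corollary}

Table~\ref{tab} compares these rates with past work.

\begin{table}[ht]
\centering
\caption{Error in terms of the number $q$ of edges or queries. The third row concerns the feature of one node under neighbor queries, and omits logarithms.}
\label{tab}
\small
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Networks} & \textbf{Reduction} & \textbf{Upper bound} & \textbf{Lower bound}\\
\hline
Lipschitz \cite{Levie,Note} & uniform subsampling & $(\log q)^{-1/2}$ & --\\
Polynomial \cite{LevinChandra} & uniform subsampling & $q^{-1/4}$ & --\\
Lipschitz \cite{Sato} & neighbor sampling & $q^{-1/(2T)}$ & $q^{-1/2}$\\
\hline
Lipschitz, this paper & best scheme, $\gamma<1$ & $q^{-1/4}$ & $q^{-1/4}$\\
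Lipschitz, this paper & best scheme, $M-1\le\gamma<M$ & $q^{-M/(2M+2)}$ & $q^{-M/(2M+2)}$\\
\hline
\end{tabular}
\end{table}

\subsection{Why the steps occur at the integers}

We describe the idea of the lower bound informally. The hard inputs have many types of nodes, of equal mass, and the type of a node can be read from its signal. After one layer, each node of the surrogate holds an estimate of the aggregated message of its type. If about $r^2$ edges or queries were spent on that type, then the estimate is unlikely to be much more accurate than $1/r$.

An update function can keep only those nodes whose estimate is within $s$ of the truth. The surrogate must give these nodes total weight about $1$. This weight has to come from the expensive types, of which there are $O(qs^2)$. A second update function uses a wider window and multiplies each type by a random sign. It forces the weight in the wider window to be spread over many types, so the few expensive types have total weight about $0$ there. Hence they carry weight about $-1$ \emph{between} the two windows.

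If the error is much smaller than $q^{-M/(2M+2)}$, there is room for $M$ disjoint shells of this kind, and the negative mass is at least about $M$. In the other direction, a telescoping estimator with $M$ levels subtracts $M-1$ averages, each of mass one.

\subsection{Scalar signals and fixed width}

The graphon-signal space of \cite{Levie} has one channel. An additional layer can recover many channels from the structure of the graph, so the exponents persist in that setting.

\begin{theorem}[Scalar signals]\label{thm:scalar}
Let $T\ge2$, $L\geq 1$, $\gamma\ge0$ and $M=\lfloor\gamma\rfloor+1$, and restrict the inputs to simple graphs with signals in $[0,1]$. In both cost models, the following hold for all sufficiently large $q$.
\begin{enumerate}
\item The optimal error over networks of width $O(\log q)$ is at least $c_\gamma\,q^{-\frac M{2M+2}}(\log q)^{-3/2}$.
\item For each fixed $d\ge2$, the optimal error over networks of width $d$ is at least $c_{\gamma,d}\,q^{-\frac M{2M+2}-\frac1d}$.
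\end{enumerate}
\end{theorem}

In \cite{Levie}, Lipschitz constants are measured in the maximum norm. Since the widths above are at most logarithmic, that convention changes these lower bounds by at most a power of $\log q$.

\section{Discussion}

We determined the optimal rate at which a graph-signal can be reduced for an unknown Lipschitz MPNN. For the pooled output, the logarithmic rate of \cite{Levie} improves to $q^{-1/4}$, and no reduction with nonnegative node weights does better. Any further improvement of the exponent is paid for by whole units of negative mass.

The lower bounds are worst-case statements over the Lipschitz class. The networks that witness them are narrow, but they are not smooth and have on the order of $q$ parameters. Smaller or smoother classes may allow better rates. The size bound counts nonzero entries, so it does not limit low-rank representations such as \cite{ICG}, although the query bound does. Finally, we do not know whether the logarithm in Theorem~\ref{thm:scalar} is needed, or what the exact exponents are at a fixed width.

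\appendix

\section{Upper bounds}\label{app:upper}

In this appendix we prove Proposition~\ref{prop:uniform} and the upper bound in Theorem~\ref{thm:main}. The symbols $h^t,z^t$ denote the exact quantities (\ref{eq:mpnn}). The constant $C$ depends only on $T$ and $L$, and may change from line to line. Variances of independent vectors add in the Euclidean norm, so no dimension enters the bounds.

\subsection{Uniform subsampling}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
Let $\hat h^t_i$ and $\hat z^t_i$ be the quantities computed at node $i$ of $(G_k,\ff_k)$. By symmetry, $e_t=(\EE|\hat h^t_i-h^t(x_i)|^2)^{1/2}$ does not depend on $i$, and $e_0=0$. By (\ref{eq:lip}), $\hat z_i^t$ is within $2Le_{t-1}$, in root mean square, of
\[
\frac1k\sum_{j\in[k]}a_{x_ix_j}\Phi^t\big(h^{t-1}(x_i),h^{t-1}(x_j)\big).
\]
All terms of this sum are bounded. Given $x_i$, those with $j\ne i$ are independent with mean $z^t(x_i)$. The average is therefore within $C/\sqrt k$ of $z^t(x_i)$ in root mean square. Hence $e_t\le(L+2L^2)e_{t-1}+C/\sqrt k$, and $e_T\le C/\sqrt k$. Finally, $\frac1k\sum_ih^T(x_i)$ has mean $\Theta(G,\ff)$ and variance at most $C/k$.
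\end{proof}

\subsection{A multilevel surrogate}

\begin{proposition}\label{prop:ml}
For every $M\in\NN$ and real $b\ge2$, there is a nonadaptive scheme with negative mass $M-1$ and error at most $Cb^{-M}$, whose size, number of nodes and number of queries are at most $35T^2M^2b^{2M+2}$.
\end{proposition}

The upper bound in Theorem~\ref{thm:main} follows by solving $35T^2M^2b^{2M+2}=q$ for $b$. The assumption on $q$ gives $b\ge2$, and $b^{-M}\le6TMq^{-M/(2M+2)}$.

\begin{proof}
\emph{The estimator.} For $1\le j\le\ell\le M$, set
\[
N_j=\lceil Mb^{2(M-j+1)}\rceil,\qquad N_{\ell,j}=\min\big\{N_j,\lceil b^{2\ell-j+1}\rceil\big\}.
\]
Since $b\geq 2$, these numbers satisfy
\begin{equation}\label{eq:alloc}
\sum_{j=1}^M\frac{b^{-2(j-1)}}{N_j}\le b^{-2M},\qquad
\sum_{j=1}^\ell\frac{b^{-2(j-1)}}{N_{\ell,j}}\le b^{-2M}+2b^{-2\ell}\le3b^{-2\ell},\qquad
\sum_{j=1}^\ell N_{\ell,j}\le4b^{2\ell}.
\end{equation}
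Draw independent uniform nodes $y^{t,j}_i\in[n]$ for $t\in[T+1]$, $j\in[M]$ and $i\in[N_j]$. For every $x\in[n]$ and every level $\ell\in[M]$, define $h^0_\ell(x)=f_x$ and
\begin{align*}
\Delta^t_j(h,y)&=\Phi^t\big(h,h^{t-1}_j(y)\big)-\Phi^t\big(h,h^{t-1}_{j-1}(y)\big),\\
z^t_\ell(x)&=\sum_{j=1}^\ell\frac1{N_{\ell,j}}\sum_{i=1}^{N_{\ell,j}}a_{x\,y^{t,j}_i}\,\Delta^t_j\big(h^{t-1}_\ell(x),y^{t,j}_i\big),\\
h^t_\ell(x)&=\eta^t\big(h^{t-1}_\ell(x),z^t_\ell(x)\big).
\end{align*}
The estimator is
\[
\widehat\Theta=\sum_{j=1}^M\frac1{N_j}\sum_{i=1}^{N_j}\Big(h^T_j(y_i^{T+1,j})-h^T_{j-1}(y_i^{T+1,j})\Big).
\]
In both $\Delta_j^t$ and $\widehat\Theta$, the subtracted term is omitted when $j=1$.

\emph{The error.} For a random function $u$ on $[n]$, write $\norm u^2=\EE\frac1n\sum_x|u(x)|^2$. We show by induction on $t$ that
\begin{equation}\label{eq:ind}
\norm{h^t_\ell-h^t}\le Cb^{-\ell}\qquad\text{for all }\ell\in[M].
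\end{equation}
The case $t=0$ is trivial. For the step, condition on the samples with first index less than $t$, which determine all functions $h_j^{t-1}$. The conditional mean of $z^t_\ell(x)$ telescopes to
\[
\bar z^t_\ell(x)=\frac1n\sum_ya_{xy}\Phi^t\big(h_\ell^{t-1}(x),h_\ell^{t-1}(y)\big).
\]
By (\ref{eq:lip}) and the induction hypothesis, $\norm{\bar z^t_\ell-z^t}\le Cb^{-\ell}$. Moreover,
\[
|\Delta^t_1(h,y)|\le L\big(1+|h|+|h_1^{t-1}(y)|\big),\qquad
|\Delta^t_j(h,y)|\le L|h_j^{t-1}(y)-h_{j-1}^{t-1}(y)|\quad(j\ge2).
\]
Hence $\EE\frac1{n^2}\sum_{x,y}|\Delta_j^t(h_\ell^{t-1}(x),y)|^2\le Cb^{-2(j-1)}$ for every $j$. The summands of $z^t_\ell(x)$ are conditionally independent, so (\ref{eq:alloc}) gives $\norm{z^t_\ell-\bar z^t_\ell}^2\le Cb^{-2\ell}$. Applying (\ref{eq:lip}) to $\eta^t$ proves (\ref{eq:ind}).

In the same way, given the samples with first index at most $T$, the mean of $\widehat\Theta$ is $\frac1n\sum_xh^T_M(x)$. Its conditional variance has expectation at most $C\sum_jb^{-2(j-1)}/N_j\le Cb^{-2M}$. Together with (\ref{eq:ind}), this yields $\EE|\widehat\Theta-\Theta(G,\ff)|\le Cb^{-M}$.

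\emph{The surrogate.} For each sample $y^{t,j}_i$ create a positive copy of level $j$ and, if $j\ge2$, a negative copy of level $j-1$. Both copies carry the signal of $y_i^{t,j}$, and we say that they belong to generation $t$. Consider a copy of a node $x$, of level $\ell$ and generation $t'$. For each $t<t'$, its row in $A^t$ has the entries $\pm a_{x\,y_i^{t,j}}/N_{\ell,j}$ at the positive and negative copies of $y_i^{t,j}$, for $j\le\ell$ and $i\le N_{\ell,j}$. The copies of $y_i^{T+1,j}$ get the node weights $\pm1/N_j$. All other entries and weights are zero.

This surrogate $S$ does not depend on $\Theta$, and its negative mass is $M-1$. By induction on $t$, a copy of $x$ of level $\ell$ and generation $t'>t$ holds the feature $h^t_\ell(x)$ after layer $t$. Thus $\Theta(S)=\widehat\Theta$.

For each pair $t<t'$ and each $j$, the samples $y_i^{t',j}$ have at most $4Mb^{2(M-j+1)}$ copies. By (\ref{eq:alloc}), each has at most $8b^{2j}$ entries in $A^t$. The total number of entries is therefore at most $32T^2M^2b^{2M+2}$. The number of nodes is at most $2(T+1)\sum_jN_j\le3TMb^{2M+2}$. One query per entry and one per node suffice.
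\end{proof}

\section{A lemma on signed measures}\label{app:lemma}

In this appendix we prove the lemma behind all of our lower bounds. We use Khintchine's inequality in the form of \cite{Szarek}: if $\sigma$ is uniform on $\{-1,1\}^m$ and $e\in\RR^m$, then $|e|\le\sqrt2\,\EE|\langle\sigma,e\rangle|$.

Define the window function
\[
\psi(z)=\min\{1,(2-|z|)_+\}.
\]
It is $1$-Lipschitz and nonincreasing in $|z|$, equals $1$ on $[-1,1]$, and vanishes outside $[-2,2]$. We write $\nu^-$ for the negative part of a signed measure $\nu$.

\begin{lemma}[Staircase lemma]\label{lem:stair}
Let $M,q,m\in\NN$ with $m\ge q$, let $H\ge1$ and $\tau\in(0,1)$, and set
\[
\delta=\frac{\tau^3}{2H}\,q^{-\frac M{2M+2}}.
\]
For $v\in[m]$, let $\nu_v$ be a random signed measure on $\RR$ with integrable total variation, and let $\mu_v\in[0,1/m]$ and $n_v\ge0$ be random variables with $\sum_vn_v\le q$. All of these are defined on one probability space, and may depend on each other. Put $Y_v(s)=\int\psi(z/s)\,d\nu_v(z)$. Suppose that for every $s\in(0,1]$,
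\begin{align}
\EE\Big|\sum_v\sigma_v\big(Y_v(s)-\mu_v\big)\Big|&\le\delta/s&&\text{for every }\sigma\in\{-1,1\}^m,\label{eq:A}\\
\EE\sum_{v:\ n_v+1\le r^2}|Y_v(s)|&\le Hsr&&\text{for every }r\ge1.\label{eq:B}
\end{align}
Then
\[
\EE\sum_v\nu_v^-(\RR)\ \ge\ M\Big(\EE\sum_v\mu_v-4\tau\Big).
\]
\end{lemma}

\begin{proof}
Let $R=q^{1/(2M+2)}$ and $\alpha=\tau/H$. For $i=0,\ldots,M$, define
\[
s_i=\tfrac12\alpha\tau R^{i-M},\qquad r_i=\alpha/s_i,\qquad K_i=\{v: n_v+1>r_i^2\}.
\]
Then $s_0\le\cdots\le s_M\le1$, $\delta=\tau s_0$, and $r_i\ge2/\tau\geq 2$. Each $v\in K_i$ has $n_v\ge r_i^2/2$, so $|K_i|\le2q/r_i^2$.

Fix $i<M$. We first bound the weight of $K_i$ in the narrow window from below. By (\ref{eq:A}) with all signs equal, and by (\ref{eq:B}),
\begin{equation}\label{eq:narrow}
\EE\sum_{v\in K_i}Y_v(s_i)\ \ge\ \EE\sum_v\mu_v-\frac\delta{s_i}-Hs_ir_i\ \ge\ \EE\sum_v\mu_v-2\tau.
\end{equation}

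Next, we bound the weight of the same set in the wider window from above. Averaging (\ref{eq:A}) over $\sigma$ and applying Khintchine's inequality gives
\[
\EE\Big(\sum_v\big(Y_v(s_{i+1})-\mu_v\big)^2\Big)^{1/2}\le\frac{\sqrt2\,\delta}{s_{i+1}}.
\]
We have $r_is_{i+1}=\alpha R$ and $\sqrt q=R^{M+1}$. Hence, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:wide}
\EE\sum_{v\in K_i}Y_v(s_{i+1})\ \le\ \frac{2q}{mr_i^2}+\frac{\sqrt{2q}}{r_i}\cdot\frac{\sqrt2\,\delta}{s_{i+1}}
\ \le\ \frac{\tau^2}2+\frac{2R^M\delta}{\alpha}\ =\ \frac32\tau^2\ \le\ 2\tau.
\end{equation}

The function $\varphi_i(z)=\psi(z/s_{i+1})-\psi(z/s_i)$ is nonnegative. Therefore
\[
\sum_{v\in[m]}\int\varphi_i\,d\nu_v^-\ \ge\ -\sum_{v\in K_i}\int\varphi_i\,d\nu_v\ =\ \sum_{v\in K_i}\big(Y_v(s_i)-Y_v(s_{i+1})\big).
\]
By (\ref{eq:narrow}) and (\ref{eq:wide}), the right-hand side has expectation at least $\EE\sum_v\mu_v-4\tau$. Summing over $i=0,\ldots,M-1$ proves the lemma, since $\sum_i\varphi_i(z)=\psi(z/s_M)-\psi(z/s_0)\le1$.
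\end{proof}

\section{Lower bounds}\label{app:lower}

In this appendix we prove the lower bound in Theorem~\ref{thm:main}, and Corollary~\ref{cor:near}. We use Ball's theorem \cite{Ball} that every hyperplane section of the unit cube has volume at most $\sqrt2$. Equivalently, if $\omega$ is uniform on $[-\frac12,\frac12]^N$ and $e\ne0$, then $\langle e,\omega\rangle$ has a density bounded by $\sqrt2/|e|$.

\subsection{Labeled inputs and test networks}

Fix $q\in\NN$ and $m=2q+2$. Let $\lambda_0=0,\lambda_1,\ldots,\lambda_{m+1}$ be points in the unit ball of $\RR^d$, called \emph{labels}, whose pairwise distances are at least $2\rho>0$. A \emph{labeled input} is a simple graph with at least $q$ nodes, together with a signal with values in $\{\lambda_1,\ldots,\lambda_{m+1}\}$.

A \emph{test network} is a network in $\cM_{1,1}$ whose functions $\Phi$ and $\eta$ are scalar, such that $\Phi(h,h')$ depends only on $h'$, and
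\begin{equation}\label{eq:zero}
\Phi(h,0)=0,\qquad\eta(0,z)=0\qquad\text{for all }h,z.
\end{equation}
Condition (\ref{eq:zero}) will be used in Appendix~\ref{app:scalar}.

\begin{proposition}\label{prop:lower}
Let $M\in\NN$, $0\le\gamma<M$ and $\tau=(M-\gamma)/(8M)$. Consider a scheme of depth one, defined on labeled inputs, with expected negative mass at most $\gamma$. Suppose that either its size or its number of queries is always at most $q$. Then its error $\epsilon$ over labeled inputs and test networks satisfies
\[
\epsilon\ \ge\ \frac{\rho\,\tau^5}{24M}\,q^{-\frac M{2M+2}}.
\]
\end{proposition}

\begin{proof}
Suppose not. Let $H=6M/\tau$, and let $\delta$ be as in Lemma~\ref{lem:stair}. Then $\tau\le1/8$, $\epsilon\le\rho$, and
\begin{equation}\label{eq:slack}
\frac{2\epsilon}{\tau\rho}<\delta.
\end{equation}

\emph{Types.} For $v\in[m+1]$, define $\chi_v(h)=(1-|h-\lambda_v|/\rho)_+$. At each point at most one of these functions is nonzero, and all of them vanish at $0$. Any combination $\sum_vc_v\chi_v$ with $|c_v|\le1$ is $1/\rho$-Lipschitz. Indeed, if $\chi_u(h)>0$ and $\chi_v(h')>0$ with $u\ne v$, then
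\[
\chi_u(h)+\chi_v(h')=\frac{2\rho-|h-\lambda_u|-|h'-\lambda_v|}{\rho}\le\frac{|h-h'|}\rho,
\]
and in all other cases only one $\chi_v$ is involved. A node $x$ of the surrogate $S=(V,g,A,w)$ has \emph{type} $v$ if $\chi_v(g_x)>0$.

Let $\chi=\sum_{v\in[m]}\chi_v\le1$. The test network with $\Phi=0$ and $\eta(h,z)=\rho\chi(h)$ shows that $\EE\sum_xw_x\chi(g_x)\le1+\epsilon/\rho\le2$. Since $|w_x|=w_x+2(w_x)_-$, on every labeled input we have
\begin{equation}\label{eq:tv}
\EE\sum_x|w_x|\chi(g_x)\le2+2\gamma\le4M.
\end{equation}

\emph{Window networks.} In each of the two cost models we will choose a number $\theta\in[\tau/2,1]$, a set $I\subset[m]$, target values $p_1,\ldots,p_m\in\RR$, and a function $\xi=\sum_{v\in[m+1]}c_v\chi_v$ with $|c_v|\le1$. These may be random, but are independent of the internal randomness of the scheme. For $s\in(0,1]$ and $\sigma\in\{-1,1\}^m$, define the network $\Theta_{s,\sigma}$ by
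\[
\Phi(h,h')=\rho\,\xi(h'),\qquad
\eta(h,z)=\theta\rho s\sum_{v\in I}\sigma_v\,\chi_v(h)\,\psi\Big(\frac{z/(\theta\rho)-p_v}s\Big).
\]
Both functions are $1$-Lipschitz in each argument and satisfy (\ref{eq:zero}), so this is a test network.

For a node $x$ of the surrogate, put $\hat p_x=\theta^{-1}\sum_yA_{xy}\xi(g_y)$. For $v\in I$, let $\nu_v$ be the signed measure to which each $x\in V$ contributes the mass $w_x\chi_v(g_x)$ at the point $\hat p_x-p_v$. For $v\notin I$, let $\nu_v=0$. These measures do not depend on $s$ or $\sigma$. In the notation of Lemma~\ref{lem:stair},
\begin{equation}\label{eq:out}
\Theta_{s,\sigma}(S)=\theta\rho s\sum_v\sigma_vY_v(s),\qquad \sum_v\nu_v^-(\RR)\le\sum_x(w_x)_-.
\end{equation}
We will verify (\ref{eq:A}) and (\ref{eq:B}) for suitable $n_v$ and $\mu_v$ with $\EE\sum_v\mu_v\ge1-3\tau$. The lemma then gives $\gamma\ge M(1-7\tau)$, which contradicts $\gamma=M(1-8\tau)$.

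\medskip
\emph{Case 1: the size is at most $q$.} The input is the complete graph on $[m]$ with signal $f_v=\lambda_v$. Let $\omega_0,\ldots,\omega_m$ be uniform on $[-\frac12,\frac12]$, independent of each other and of $S$. Choose
\[
\theta=1,\quad I=[m],\quad\mu_v=\frac1m,\quad
\xi=\sum_{u\in[m]}(\omega_0+\omega_u)\chi_u,\quad
p_v=\frac1m\sum_{u\in[m]\setminus\{v\}}(\omega_0+\omega_u).
\]
The exact aggregated message at node $v$ is $\rho p_v$, so $\Theta_{s,\sigma}(G,\ff)=\rho s\sum_v\sigma_v\mu_v$. Apply the error bound of the scheme for each fixed $\omega$, and then average over $\omega$. By (\ref{eq:out}) and (\ref{eq:slack}), this gives (\ref{eq:A}).

Let $n_v$ be the number of nonzero entries of $A$ in rows of type $v$, so that $\sum_vn_v\le q$. Fix $S$ and a node $x$ of type $v\in[m]$. Put $c_{xu}=\sum_yA_{xy}\chi_u(g_y)$ and $J=\{u\in[m]:c_{xu}\ne0\}$. Each $y$ has at most one type, so $|J|\le n_v\le q$. We have
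\[
\hat p_x-p_v=\sum_{u=0}^me_u\omega_u,\qquad\text{where}\quad e_u=c_{xu}-\frac{a_{vu}}m\ \ (u\in[m]),\quad e_0=\sum_{u\in[m]}e_u.
\]
It follows that
\[
\sum_{u\in J}e_u-e_0=\sum_{u\in[m]\setminus J}\frac{a_{vu}}m\ge\frac{m-1-q}m=\frac12.
\]
The left-hand side involves at most $n_v+1$ coordinates of $e$, so $|e|\ge1/(2\sqrt{n_v+1})$. By Ball's theorem,
\[
\EE_\omega\,\psi\Big(\frac{\hat p_x-p_v}s\Big)\le4s\cdot\frac{\sqrt2}{|e|}\le12s\sqrt{n_v+1}.
\]
Multiply by $|w_x|\chi_v(g_x)$, and sum over $x$ and over those $v$ with $n_v+1\le r^2$. By (\ref{eq:tv}), the left-hand side of (\ref{eq:B}) is at most $48Msr\le Hsr$.

\medskip
\emph{Case 2: there are at most $q$ queries.} Choose a rational $\theta\in[\tau/2,\tau]$. By (\ref{eq:slack}), we can choose $n$ such that $\theta n$ and $(1-\theta)n/m$ are positive integers and
\begin{equation}\label{eq:n}
\frac\epsilon{\theta\rho}+\frac1{\sqrt{\theta n}}\le\delta.
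\end{equation}
Split $[n]$ into a set $U$ of size $\theta n$ and sets $V_1,\ldots,V_m$ of equal size. The signal is $\lambda_v$ on $V_v$ and $\lambda_{m+1}$ on $U$. Draw $p_1,\ldots,p_m$ independently and uniformly from $[0,1]$. Given these, join each pair in $V_v\times U$ independently with probability $p_v$. There are no other edges. Choose
\[
\xi=\chi_{m+1},\qquad I=\{v:\tau\le p_v\le1-\tau\},\qquad\mu_v=\frac{1-\theta}m\mathds1_{v\in I}.
\]
Then $\EE\sum_v\mu_v=(1-\theta)(1-2\tau)\ge1-3\tau$.

On the input graph,
\[
\frac{\Theta_{s,\sigma}(G,\ff)}{\theta\rho s}=\sum_{v\in I}\frac{\sigma_v}n\sum_{x\in V_v}\psi\Big(\frac{\deg(x)/(\theta n)-p_v}s\Big).
\]
We have $|1-\psi(z)|\le|z|$, and $\EE|\deg(x)/(\theta n)-p_v|\le1/\sqrt{\theta n}$ for $x\in V_v$. The expected distance of this expression from $\sum_v\sigma_v\mu_v$ is therefore at most $1/(s\sqrt{\theta n})$. Apply the error bound of the scheme for each fixed $p$ and $G$, and then average. By (\ref{eq:out}) and (\ref{eq:n}), this gives (\ref{eq:A}).

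Let $n_v$ be the number of distinct unordered pairs between $V_v$ and $U$ that are queried, and let $j_v$ be the number of these that are edges. Condition on the internal randomness of the scheme and on all answers. This determines $S$, all $n_v$ and all $\hat p_x$. Each query is a function of the internal randomness and the earlier answers, so the likelihood of the answers is $\prod_vp_v^{j_v}(1-p_v)^{n_v-j_v}$. Hence $p_v$ has the conditional density
\begin{equation}\label{eq:beta}
p\mapsto(n_v+1)\binom{n_v}{j_v}p^{j_v}(1-p)^{n_v-j_v}.
\end{equation}
For $N\ge1$, Fourier inversion and the bound $|\sin(\phi/2)|\ge|\phi|/\pi$ on $[-\pi,\pi]$ give
\[
\binom Njp^j(1-p)^{N-j}\le\frac1{2\pi}\int_{-\pi}^\pi\big(1-4p(1-p)\sin^2(\phi/2)\big)^{N/2}d\phi\le\sqrt{\frac\pi{8Np(1-p)}}.
\]
On $[\tau,1-\tau]$ we have $p(1-p)\ge7\tau/8$. Since $2\pi<7$, the density (\ref{eq:beta}) is at most $\sqrt{(n_v+1)/\tau}$ on this interval. This also holds when $n_v=0$. Consequently, the conditional expectation of $\mathds1_{v\in I}\,\psi((\hat p_x-p_v)/s)$ is at most $4s\sqrt{(n_v+1)/\tau}$. Summing as in Case 1 and using (\ref{eq:tv}), the left-hand side of (\ref{eq:B}) is at most $16Msr/\sqrt\tau\le Hsr$.
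\end{proof}

\subsection{Choice of the labels}\label{app:labels}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $d=\lceil8\ln(2q+4)\rceil$. By Hoeffding's inequality, a Hamming ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of $\{0,1\}^d$. The greedy (Gilbert--Varshamov) construction, started at the zero word, therefore gives $2q+4$ words at pairwise Hamming distance at least $d/4$. After multiplication by $d^{-1/2}$, these are labels with $\rho=1/4$.

A test network extends to an element of $\cM_{T,L}$ of width one by appending layers with $\Phi^t=0$ and $\eta^t(h,z)=h$. The output of the extended network ignores $A^2,\ldots,A^T$. Proposition~\ref{prop:lower} now gives the claim, with $c=1/(96\cdot8^5)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:near}]
The optimal error is nonincreasing in $\gamma$. Suppose that $\cE_\gamma(q)\le q^{-1/2}(\log q)^a$, and let $M=\lceil\gamma\rceil+1$. The lower bound for negative mass $M-1$ gives
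\[
q^{1/(2M+2)}\le c^{-1}M^6(\log q)^a.
\]
Either $M>\log q$, or the right-hand side is at most $c^{-1}(\log q)^{a+6}$. In both cases $M=\Omega(\log q/\log\log q)$.

Conversely, suppose that $\gamma\ge a\log q/\log\log q$ for some $a>0$, and let $M=\lfloor a\log q/\log\log q\rfloor$. For large $q$ the upper bound for negative mass $M-1$ applies, and gives an error of at most $CMq^{-1/2}(\log q)^{1/(2a)}$.
\end{proof}

\section{Scalar signals}\label{app:scalar}

In this appendix we prove Theorem~\ref{thm:scalar}. We encode the labels in the graph, and decode them with the first layer.

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
By appending layers as above, we may assume that $T=2$. We use labels in the grid $d^{-1/2}\{0,\frac1k,\ldots,1\}^d$.
\begin{itemize}
\item For part 1, take the labels of Appendix~\ref{app:labels}, so that $k=1$, $d=O(\log q)$ and $\rho=1/4$.
\item For part 2, take $k=\lceil(2q+4)^{1/d}\rceil$ and any $2q+4$ grid points that include $0$, so that $\rho=1/(2k\sqrt d)$.
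\end{itemize}
Fix $\zeta\in(0,1]$ such that $\gamma'=(1+\zeta)\gamma<M$. In both cases, $\zeta q\ge kd$ for large $q$.

\emph{Encoding.} Let $(G,\ff)$ be a labeled input with $n\ge q$ nodes, and put $u=k\lfloor\zeta n/(kd)\rfloor$. Add disjoint sets $U_1,\ldots,U_d$ of $u$ new nodes each. Join each original node $x$ to the first $u\sqrt d\,(f_x)_i$ nodes of $U_i$; this number is an integer between $0$ and $u$. Give the original nodes the signal $0$, and the nodes of $U_i$ the signal $i/d$. This defines a simple graph with a scalar signal $(G^+,\ff^+)$ on $n^+=n+du$ nodes. Set
\[
\vartheta=\frac n{n^+}\ge\frac1{1+\zeta}\ge\frac12,\qquad
\kappa=\frac u{2\sqrt d\,n^+}\ge\frac\zeta{8d^{3/2}}.
\]

\emph{Decoding.} Given a test network $\Theta$ with functions $\Phi,\eta$, define $\Theta^+$ by
\begin{align*}
\Phi^1(h,h')&=\Big(\big(\tfrac1{2d}-|h'-\tfrac id|\big)_+\Big)_{i\in[d]},&
\eta^1(h,z)&=z,\\
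\Phi^2(h,h')&=\kappa\,\Phi(h/\kappa,h'/\kappa),&
\eta^2(h,z)&=\kappa\vartheta\,\eta\big(h/\kappa,z/(\kappa\vartheta)\big).
\end{align*}
The coordinates of $\Phi^1$ are nonzero on disjoint intervals, so $\Phi^1$ is $1$-Lipschitz. Thus $\Theta^+\in\cM_{2,1}$, and its width is $d$. On $(G^+,\ff^+)$, the first layer produces $\kappa f_x$ at each original node $x$, and $0$ at each new node. By (\ref{eq:zero}), the new nodes contribute nothing to the second layer or to the output. Therefore
\[
\Theta^+(G^+,\ff^+)=\kappa\vartheta^2\,\Theta(G,\ff).
\]

\emph{Reduction.} Take a scheme for scalar signals with expected negative mass at most $\gamma$, cost at most $q$, and error $\epsilon$ over networks of width $d$. Run it on $(G^+,\ff^+)$. Each of its queries can be answered with at most one query to $(G,\ff)$. Let $S^+=(V,g,A^1,A^2,w)$ be its output, and let $h^1$ be the first-layer feature of $\Theta^+$ on $S^+$. This feature does not depend on $\Theta$. We return the surrogate of depth one
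\[
S=\big(V,\ h^1/\kappa,\ A^2/\vartheta,\ w/\vartheta\big).
\]
By the definition of $\Theta^+$, we have $\Theta^+(S^+)=\kappa\vartheta^2\,\Theta(S)$ for every test network $\Theta$.

We have thus built a scheme for labeled inputs with cost at most $q$ in the same model, expected negative mass at most $\gamma'$, and error at most $\epsilon/(\kappa\vartheta^2)\le32d^{3/2}\epsilon/\zeta$. Proposition~\ref{prop:lower}, applied with $\gamma'<M$, gives
\[
\epsilon\ \ge\ c_\gamma\,\rho\,d^{-3/2}\,q^{-\frac M{2M+2}}.
\]
The two choices of labels yield the two parts of the theorem.
\end{proof}

\end{document}
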